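# Exact Classification of Bounded Polyhedral Sets by Two-Layer Nets with General Hidden Units

Claude

*Autonomous unpublished manuscript*

Two-layer networks of threshold or rectified linear units cannot classify every polygonal region exactly. We determine how far this failure depends on the choice of unit, when classification is required to be correct almost everywhere. In the plane, one hidden layer of exponential linear units realises every bounded polygonal set, with no assumption of general position. In $\mathbb R^3$ there is a union of four cubes which cannot be realised with any locally integrable activation functions. More generally, suppose that each hidden unit may be any function of $k$ linear forms, the network being locally integrable. For $n\ge2$ we prove that all bounded polyhedral subsets of $\mathbb R^n$ are realisable if and only if $k\ge n-1$. It follows that every bounded polyhedral set is determined among measurable sets by its X-rays in finitely many directions, which depend on the set.

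## 1. INTRODUCTION

A two-layer network assigns an input $x\in\mathbb R^n$ to one of two classes according to the sign of a finite sum

$$g(x)=\sum_i\varphi_i(A_ix),\tag{1.1}$$

where $A_i$ is a $k\times n$ matrix and $\varphi_i:\mathbb R^k\to\mathbb R$. We call $k$ the *rank* of the units. Ordinary neurones have rank one, with $\varphi_i$ a multiple of a shifted activation function. Gated units, which multiply the outputs of two neurones, have rank two. We ask when such networks can realise exactly every bounded region that a deeper threshold network can, that is, every bounded polyhedral set.

For approximation, rank one suffices in every dimension and the activation function hardly matters [1–3]. Exact classification has been studied one activation at a time, and obstructions have appeared in each case. Let $f$ be the step function, equal to $1$ on $[0,\infty)$ and $0$ elsewhere. Gibson [4] proved that, with activation $f$, a bounded planar set whose bounding lines are in general position is realisable precisely when none of these lines is "inconsistent". He also showed that this criterion fails at multiple points and in $\mathbb R^3$. Brightwell, Kenyon and Paugam-Moisy [5] analysed multiple points and found a further, nonlocal obstruction.

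For the rectifier $t_+=\max(t,0)$, Schicho, Tewari and Warren [6] characterised the planar cones which are positivity sets and gave a local necessary condition, which a fan of three sectors violates. A three-dimensional obstruction appears in [7]. An analytic activation cannot realise even a triangle, since an analytic function which changes sign across a segment does so along the whole line.

More is known about representing functions exactly. Two hidden layers of rectifiers represent every continuous piecewise linear function [8, 9]. With one hidden layer, units of rank $n$ are needed [10, 11]. These results do not settle our question, because a classifier may choose any function with the right sign.

We show that the critical rank for classification is $n-1$. The positive result, Theorem 2, uses the exponential linear unit (ELU) of [12],

$$\sigma(t)=t\quad(t\ge0),\qquad\sigma(t)=e^t-1\quad(t\le0).$$

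In the plane, an ordinary two-layer network with this activation realises every bounded polygonal set, including the bounded exceptions in [4, 5]. In $\mathbb R^n$ it is enough to gate each ELU by $n-2$ threshold units. The negative result, Theorem 9, gives a single bounded polyhedral set in $\mathbb R^n$ which defeats all locally integrable networks of rank $n-2$, however their units are chosen. Thus the need for a second hidden layer of ordinary neurones can be removed by a change of activation in the plane, but in no higher dimension.

## 2. REALISATION BY UNITS OF RANK $n-1$

**Definition 1.** A *polyhedral set* is a finite union of convex polyhedra. A *network of rank $k$* is a locally integrable function of the form (1.1). It *realises* $S\subset\mathbb R^n$ if $g>0$ almost everywhere on $S$ and $g<0$ almost everywhere on $\mathbb R^n\setminus S$.

**Theorem 2.** *Let $n\ge2$. Every bounded polyhedral set $S\subset\mathbb R^n$ is realised by a finite sum*

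$$g=\sum_i a_i\,\sigma(\ell_{i,0})\,f(\ell_{i,1})\cdots f(\ell_{i,n-2}),\tag{2.1}$$

*where the $a_i$ are real and the $\ell_{i,j}$ are affine. In particular, every bounded polygonal set in $\mathbb R^2$ is realised by a network $\sum_i a_i\sigma(w_i\cdot x+q_i)$.*

As in [4, Proposition 5], we first obtain the correct sign where this is difficult and then finish by approximation. Since $\sigma$ is continuous, there need be no positive margin at the boundary, and the errors must be made to vanish exactly in the right places. We begin with notation and four lemmas.

Let $\mathcal N$ be the span of the functions $\sigma(\ell)$, and $\mathcal T$ the span of products of at most $n-2$ functions $f(\ell)$, with $\ell$ affine. Both contain the constants. Members of $\mathcal N$ are Lipschitz and members of $\mathcal T$ are bounded. Their products span the space $\mathcal G$ of functions (2.1). Relations involving discontinuous functions are understood almost everywhere. The letters $c,C$ denote positive constants.

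Put $s=1$ on $S$ and $s=-1$ elsewhere. Choose $R_0$ with $S\subset[-R_0,R_0]^n$ and let $K=[-R_0-1,R_0+1]^n$. Fix a finite arrangement of hyperplanes which includes those bounding $K$, such that $s$ is constant on each cell. Let $V$ be the set of its vertices and $\Lambda$ the union of its one-dimensional flats, which in this section we call *lines*. Write $d(x)=\operatorname{dist}(x,\Lambda)$.

The components of $\Lambda\setminus V$ are *edges*. An edge meeting $K$ lies in $K$ and joins two vertices. For $x\in\mathbb R^n$, let $s_x$ be the function which agrees with $s$ near $x$ and is constant on the cells cut out by the hyperplanes through $x$. It is the same function $s_e$ for all $x$ in an edge $e$.

**Lemma 3.** (i) *If $x\notin\Lambda$, then $s_x\in\mathcal T$.*

(ii) *Let $e$ be an edge on the line $L$. There are $F_e\in\mathcal T$, with values in $\{0,\pm1\}$, and $G_e=\sum_iF_{e,i}\lambda_{e,i}$, with $F_{e,i}\in\mathcal T$ and $\lambda_{e,i}$ affine and zero on $L$, such that*

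$$s_eF_e=|F_e|,\qquad s_eG_e\ge c\,(1-|F_e|)\operatorname{dist}(\cdot,L).$$

*The functions $F_e,F_{e,i}$ are invariant under dilations about points of $L$.*

*Proof.* (i) The normals of the hyperplanes through $x$ span a space of dimension at most $n-2$. Divide the cells, viewed in that space, into simplicial cones. The indicator of each cone is a product of at most $n-2$ step functions.

(ii) Work in the $(n-1)$-dimensional space orthogonal to $L$, and divide the cells into pairs $\pm D$ of opposite simplicial cones. If $D=\{y_1,\dots,y_{n-1}>0\}$, then

$$F_D:=1_D+(-1)^n1_{-D}=\prod_if(y_i)-\prod_i\big(f(y_i)-1\big).$$

The terms of degree $n-1$ cancel, so $F_D\in\mathcal T$ (cf. [13]). One of the four functions $\pm F_D$, $\pm F_D\,(y_1+\dots+y_{n-1})$ has the sign of $s_e$ on both $D$ and $-D$. Select it for each pair. Let $F_e$ be the sum of the selected functions of the first kind and $G_e$ the sum of those of the second. ∎

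We shall need compactly supported networks of one variable. For $m\ge2$ the binomial theorem gives

$$\sum_{j=0}^m(-1)^j\binom mj\sigma(-jt)=(1-e^{-t})_+^m.\tag{2.2}$$

Let $\eta>0$, and apply to this function the operations $\psi(t)\mapsto\psi(t)-e^{-j\eta}\psi(t-\eta)$ for $j=0,\dots,m$. The Laplace transform of (2.2) is $m!/\prod_{j=0}^m(z+j)$. The result $\beta$ is therefore $m!$ times the convolution of the functions $e^{-jt}1_{[0,\eta]}(t)$, an exponential B-spline [14]. It is nonnegative, of class $C^{m-1}$, supported in $[0,(m+1)\eta]$, and equal to (2.2) for $t\le\eta$. We call $\beta$ a *bump of order $m$*. Its support can be made as short as we wish.

For affine $\ell,\mu$ write $T_\mu\beta(\ell)=\beta(\ell+\mu)$. These shifts of the weights commute, and any polynomial in them takes $\beta(\ell)$ to a member of $\mathcal N$. If the polynomial has a factor $1-T_\mu$, the resulting function vanishes wherever $\mu$ does. Moreover, for $q<m$,

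$$\varepsilon^{-q}\prod_{i=1}^q(T_{\varepsilon\mu_i}-1)\,\beta(\ell)=\mu_1\cdots\mu_q\int_{[0,1]^q}\beta^{(q)}\Big(\ell+\varepsilon\sum_it_i\mu_i\Big)\,dt.\tag{2.3}$$

This is the finite form of differentiation with respect to the weights, as used in [3].

**Lemma 4.** *Let $P$ be a product of affine functions, let $\chi$ be continuous on $K$, and let $\delta>0$. There is $h\in\mathcal N$ with $|h-P\chi|\le\delta|P|$ on $K$.*

*Proof.* On $K$ we have $e^\ell=e^b(\sigma(\ell-b)+1)$ for large $b$. Hence every linear combination of exponentials agrees on $K$ with a member of $\mathcal N$. By the Stone–Weierstrass theorem, some such combination $Z$ is within $\delta/2$ of $\chi$. If $P=\prod\mu_i$, use $Z\prod_i\big((e^{\varepsilon\mu_i}-1)/\varepsilon\big)=PZ(1+O(\varepsilon))$ with $\varepsilon$ small. ∎

**Lemma 5.** *For each vertex $v\in K$ there are $g_v\in\mathcal G$ and an integer $m$ with the following properties.*

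(i) *Near $v$ we have $sg_v\ge c|x-v|^{m-1}d(x)$. Near every other vertex, $g_v=0$.*

(ii) *For each edge $e\subset K$ there is $b_{v,e}\in\mathcal N$ such that $g_v=F_eb_{v,e}+O(d)$ near each point of $e$. If $v$ is an end of $e$, then $b_{v,e}$ is positive on $e$ near $v$ and zero near the other end. Otherwise $b_{v,e}=0$.*

*Proof.* Take $v=0$, and write $x=r\theta$ with $\theta$ on the unit sphere $\Sigma$. Let $d_v$ denote distance to the lines through $v$.

*A model on the sphere.* For $u\in\Sigma$, let $P_u$ be a product of linear forms, one for each line through $v$ not containing $u$, each vanishing on its line and positive at $u$. If $u=u_e$ is the direction of an edge $e$ leaving $v$, put $M_u=F_e+G_e$. Otherwise put $M_u=s_{tu}$ for small $t>0$.

About $u$ choose an open cap $U_u$ of radius at most $\pi/5$, on whose closure $P_u>0$ and $s_v$ agrees with $s_e$ or $s_{tu}$, respectively. Take a finite subcover and a subordinate continuous partition of unity $\chi_u$. The point $u_e$ lies only in its own cap, so $\chi_{u_e}\ge1/2$ on a smaller cap $U'_e$ about it. Lemma 3 shows that $\Gamma=\sum_u\chi_uP_uM_u$ satisfies

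$$s_v\Gamma\ge c\,\varpi\quad\text{on }\Sigma,\qquad\text{where }\varpi=d_v+\sum_e|F_e|1_{U'_e}.\tag{2.4}$$

Expand $\Gamma$ into terms $FP\chi_u$. Here $F$ is one of $s_{tu},F_e,F_{e,i}$, and $P$ is $P_u$ in the first two cases and $P_u\lambda_{e,i}$ in the third. Except in the terms arising from an $F_e$, the factor $P$ vanishes on every line through $v$, so $|FP|\le C\varpi$ on $\Sigma$. In the term arising from $F_e$, the same bound holds outside $-U_{u_e}$.

*Replacing a term by a network.* Fix $\delta>0$ and a term with $P=\mu_1\cdots\mu_q$. After normalisation, the kernels $(w\cdot\theta)_+^a$ form an approximate identity on $\Sigma$ as $a\to\infty$. Taking Riemann sums, we can therefore, for every large $m$, approximate $\chi_u$ within $\delta$ by a finite sum

$$\sum_j\alpha_j(w_j\cdot\theta)_+^{m-q},\qquad w_j\in U_u.$$

We may assume that $w_j\cdot v'\ne0$ for all vertices $v'\ne v$. Use the same $m$ for all terms. For each line not through $v$, choose an affine $\nu$ which vanishes on it and has $\nu(v)<0$. With $\beta$ a bump of order $m$, put

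$$h=\frac{(m-q)!}{m!}\sum_j\alpha_j\,\varepsilon^{-q}\prod_{i=1}^q(T_{\varepsilon\mu_i}-1)\prod_\nu(1-T_{\varepsilon\nu})\,\beta(w_j\cdot x).$$

Let $g_v$ be the sum of the functions $Fh$ over all terms. We choose the support of $\beta$ sufficiently short, and then $\varepsilon$ sufficiently small.

Every summand involving a shift by some $\varepsilon\nu$ vanishes near $v$, since its argument is negative there. Also,

$$\beta^{(q)}(t)=\frac{m!}{(m-q)!}\,t_+^{m-q}+O(|t|^{m-q+1})\quad\text{near }0.$$

Hence (2.3) gives, for small $\varepsilon$ and then small $r$,

$$h(r\theta)=r^mP(\theta)\big(\chi_u(\theta)+\zeta(r,\theta)\big),\qquad|\zeta|\le2\delta.$$

For $\theta\in-U_u$ all the arguments are negative and we may take $\zeta=0$. Consequently $|r^{-m}g_v-\Gamma|\le C\delta\varpi$, with $C$ independent of $\delta$ and $m$. For small $\delta$, (2.4) gives the inequality in (i). Each $h$ vanishes near the other vertices $v'$, because $w_j\cdot v'\notin\operatorname{supp}\beta$.

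The factors $1-T$ make $h$ vanish on every line, with the exception of the line $L\supset e$ in the term arising from $F_e$. In that term $w_j\cdot u_e>0$. All arguments of $\beta$ are therefore nonpositive on the closed ray opposite to $e$. At points of $L\cap K$ at or beyond the other end of $e$, they lie to the right of $\operatorname{supp}\beta$. So this $h$ vanishes on $(L\cap K)\setminus e$. It is positive on $e$ near $v$, and we take it as $b_{v,e}$. All the other functions $h$ are Lipschitz and vanish on $e$, which proves (ii). ∎

The next lemma allows us to alter a network on one edge without disturbing any other.

**Lemma 6.** *Let $e\subset K$ be an edge, and $e'$ an open segment with closure in $e$. Let $\mathcal E$ consist of the members of $\mathcal N$ which vanish on $(\Lambda\cap K)\setminus e'$ and near every vertex. The restrictions of $\mathcal E$ to $e'$ are uniformly dense in the continuous functions vanishing at the ends of $e'$.*

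*Proof.* By duality it suffices to show that a finite signed measure $u$ on $e'$ which annihilates $\mathcal E$ is zero. Identify the line $L\supset e$ with the $t$-axis. Fix a vertex $w\in L$ and a point $t_0\in e'$. Let $N$ be a large integer and $M\in(N,N+1)$. For each line other than $L$, choose an affine function vanishing on it, as follows.

- For each line disjoint from $L$, choose $\pi$ with $\pi=1$ on $L$.
- For the $r$ lines through $w$, choose $\nu_1,\dots,\nu_r$, all equal to $-(t-w)/M$ on $L$.
- For the remaining $q$ lines, which meet $L$ at points $w_i\ne w$, choose $\mu_i$ equal to $t-w_i$ on $L$.

Put $P_w(t)=\prod_{i=1}^q(t-w_i)$. Since $z^N$ is invertible modulo $(1-z)^r$, there is a polynomial $p$ with

$$(1-z)^rp(z)=1+\sum_{i=N}^{N+r-1}\alpha_iz^i.\tag{2.5}$$

Let $\ell$ be affine with $\ell=t-t_0$ on $L$. For a bump $\beta$ of order $q+2$ and real numbers $\xi,R$, define

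$$h=\varepsilon^{-q}\prod_i(T_{\varepsilon\mu_i}-1)\prod_\pi(1-T_{R\pi})\;p(T_{\nu_1})\prod_j(1-T_{\nu_j})\,\beta(\ell-\xi).$$

This vanishes on every line except $L$. When $\varepsilon=\xi=0$, the arguments of $\beta$ restrict on $L$ to

$$(w-t_0)+(1-i/M)(t-w)+kR,$$

with integers $0\le i<N+r$ and $k\ge0$. We make four choices in turn.

1. Take $N$ so large that the arguments with $i\ge N$ and $k=0$ have no zero on $L\cap K$, for any $M\in(N,N+1)$. This is possible because $w\ne t_0$.
2. Take $M$ so that no argument with $k=0$ vanishes at a vertex of $L$. Only finitely many values are excluded.
3. Take $R$ so large that no argument with $k\ge1$ vanishes on $L\cap K$ or at a vertex of $L$.
4. Add to $\ell$ a generic affine function vanishing on $L$, so that no argument vanishes at a vertex off $L$.

Now suppose that $\varepsilon$, $|\xi|$ and the support of $\beta$ are all sufficiently small. Then $h$ vanishes near every vertex. By (2.5), on $L\cap K$ it equals $\varepsilon^{-q}\prod_i(T_{\varepsilon\mu_i}-1)\beta(\ell-\xi)$, which is supported near $t_0$. Thus $h\in\mathcal E$. Letting $\varepsilon\to0$ and using (2.3), we obtain

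$$\int P_w(t)\,\beta^{(q)}(t-t_0-\xi)\,du(t)=0.$$

As the support shrinks, $\beta/\int\beta$ is an approximate identity. So the distribution $(P_wu)^{(q)}$ vanishes near $t_0$. Since $t_0$ was arbitrary, $P_wu$ is a polynomial of degree less than $q$ on $e'$.

The density of $u$ is therefore a rational function which vanishes at infinity and whose poles are vertices of $L$ other than $w$. This holds for every vertex $w\in L$. Hence there are no poles, and $u=0$. ∎

*Proof of Theorem 2.* Let $m$ be the largest of the integers in Lemma 5, and put

$$\omega(x)=d(x)\operatorname{dist}(x,V)^{m-1}.$$

The sum $g_1=\sum_vg_v$ satisfies $sg_1\ge c\omega$ near each vertex in $K$. Near each point of an edge $e\subset K$ it has the form $F_eb_e+O(d)$, where $b_e$ is positive on $e$ near both ends.

Choose a continuous function, compactly supported in $e$, whose sum with $b_e$ is positive throughout $e$. Approximating it by Lemma 6 gives $h_e$ with $b_e+h_e>0$ on $e$. Put $g_2=g_1+\sum_eF_eh_e$. Then $g_2=g_1$ near the vertices, and near each point of $e$,

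$$sg_2\ge c\ \text{ where }F_e\ne0,\qquad sg_2\ge-Cd\ \text{ where }F_e=0.\tag{2.6}$$

For $x\in K\setminus V$, put $M_x=G_e$ if $x$ lies on an edge $e$, and $M_x=s_x$ otherwise. For each line not through $x$, take an affine function vanishing on that line but not at $x$. Let $P_x$ be the product of their $m$th powers. Every vertex lies on one of these lines, so on $K$,

$$|P_x|\le C\omega\quad(x\notin\Lambda),\qquad|\lambda_{e,i}P_x|\le C\omega\quad(x\in e).\tag{2.7}$$

Choose a closed ball about $x$ on which $P_x\ne0$, $s=s_x$ and, if $x\in e$, (2.6) holds. Let $\chi_x\ge0$ be continuous, supported in this ball, and equal to $1$ near $x$. Then $s\chi_xM_x\ge0$ everywhere.

Finitely many of the sets $\{\chi_x=1\}$ cover the part of $K$ outside the neighbourhoods of the vertices. Summing over these, Lemma 3 and (2.6) give, for large $A$,

$$s\Big(g_2+A\sum_x\chi_xM_x\Big)\ge c\omega\quad\text{on }K.$$

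Apply Lemma 4 to $\chi_x/P_x$, extended by zero, with $P=P_x$ or $P=\lambda_{e,i}P_x$. By (2.7), each $\chi_xM_x$ can be approximated by a member of $\mathcal G$ within an arbitrarily small multiple of $\omega$. We obtain $g_3\in\mathcal G$ with $sg_3\ge c\omega/2>0$ almost everywhere on $K$.

Finally, consider $\kappa(t)=\exp(1)\,(\sigma(t-1)+1)-\sigma(t)-1$. It vanishes for $t\le0$, is positive for $t>0$, and grows linearly. Since $|g_3|\le C(1+|x|)$, the function

$$g_3-A'\sum_{i=1}^n\big(\kappa(x_i-R_0)+\kappa(-x_i-R_0)\big)$$

realises $S$ in $\mathbb R^n$ when $A'$ is large. ∎

The *X-ray* of a set in a given direction records the length of its intersection with almost every line in that direction. Fishburn, Lagarias, Reeds and Shepp [15] showed that sets defined by the sign of an additive function are determined by the corresponding projections. Their argument now applies to all bounded polyhedral sets.

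**Corollary 7.** *For each bounded polyhedral set $S\subset\mathbb R^n$, $n\ge2$, there are finitely many directions such that any measurable set $S'$ with the same X-rays in these directions equals $S$ up to measure zero.*

*Proof.* Each unit in (2.1) is constant along some direction. Use these directions and the coordinate directions. The latter force $S'$ to be essentially bounded. By Fubini's theorem each unit has the same integral over $S$ as over $S'$. Thus $\int_{S\triangle S'}|g|=\int_Sg-\int_{S'}g=0$. ∎

## 3. SETS WHICH ARE UNREALISABLE BY UNITS OF RANK $n-2$

We first give a small example which shows the mechanism. It compares two parts of one line, as does the three-dimensional example in [4]. A comparison of this kind is also used in [16] for exact representation of functions.

**Example 8.** Let $S\subset[-1,1]^3$ be the union of the unit cube on which $x,y,z\ge0$ and the three unit cubes on which $z\le0$ and $\min(x,y)\le0$. No sum (1.1) of rank one with locally integrable $\varphi_i$ realises $S$.

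*Proof.* Suppose $g$ does. For a nonzero smooth $\rho\ge0$ supported in $(1/3,2/3)$, put

$$h(x,y,z)=\int\big[g(x,y,z+u)-g(x,y,z+u-1)\big]\rho(u)\,du.$$

Units independent of $z$ cancel, and the others become smooth functions of forms $z+a_ix+b_iy$. Almost everywhere near the origin, $h$ is positive where $x,y>0$ and negative elsewhere.

Let $h_j=\partial_y^jh(x,0,z)$, and suppose that $h_0,\dots,h_{j-1}$ vanish near the origin. Then $h=h_jy^j/j!+O(|y|^{j+1})$. The signs force $h_j=0$ for $x>0$ if $j$ is even, and for $x<0$ if $j$ is odd. In either case $h_j$ has zero Cauchy data on $x=0$ for the equation $\prod_i(\partial_x-a_i\partial_z)h_j=0$. Solving one transport equation at a time shows that $h_j$ vanishes near the origin.

By induction, $h$ has zero Cauchy data on $y=0$ near the origin for the equation $\prod_i(\partial_y-b_i\partial_z)h=0$. So $h$ vanishes near the origin, a contradiction. ∎

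**Theorem 9.** *Let $\Omega\subset\mathbb R^n$, $n\ge3$, be a bounded open convex polytope. There is a polyhedral set $S\subset\overline\Omega$ such that every network of rank $n-2$ which satisfies $g\ge0$ almost everywhere on $S$ and $g\le0$ almost everywhere on $\Omega\setminus S$ vanishes almost everywhere on $\Omega$. In particular, no such network realises $S$.*

As in the example, the signs will require $g$ to vanish to even order on one part of a hyperplane and to odd order on another. A general network has no order of vanishing, and we deal with this by induction on the dimension. The proof needs one geometric and one analytic preparation. Below, $\Omega$ is a nonempty bounded open convex polytope in $\mathbb R^n$, $n\ge1$, and "line" has its usual meaning.

**Definition 10.** A *brick* is an open convex polytope $B\subset\Omega$ together with a hyperplane $H$ meeting it. Its *wall* is $B\cap H$. A *screen* is a finite collection of disjoint bricks such that every line meeting $\Omega$ crosses one of their walls transversally.

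**Lemma 11.** *There are four screens in $\Omega$ whose bricks are all disjoint.*

*Proof.* We use a random tournament, in the manner of [17]. Write $\Omega=\{\lambda_1,\dots,\lambda_p>0\}$, with one affine function for each facet. For $i<j$ and $1\le k\le4M$, consider the slab

$$Z_{ijk}=\{x\in\Omega:3k-1\le\lambda_i(x)/\lambda_j(x)\le3k+1\}.$$

Give it the colour $k\bmod4$ and the central hyperplane $H_{ijk}=\{\lambda_i=3k\lambda_j\}$.

For each pair of slabs, decide by an independent fair coin which yields to the other. From the interior of each slab remove all slabs to which it yields. What remains is a finite disjoint union of open convex polytopes. Those which meet the central hyperplane are our bricks. They are all disjoint.

A line meets $\Omega$, if at all, in an open segment $(a,b)$. Some $\lambda_i$ vanishes at $a$ and some $\lambda_j$ at $b$, and neither vanishes at both ends. We may suppose $i<j$. Then $\lambda_i/\lambda_j$ runs strictly monotonically through $(0,\infty)$, and the line crosses each $H_{ijk}$ transversally at a point $x_k$.

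This point lies in fewer than $p^2$ slabs. It lies on the wall of a brick from $Z_{ijk}$ if all the other slabs containing it yield to $Z_{ijk}$. That event has probability at least $2^{-p^2}$. The other slabs belong to index pairs different from $(i,j)$, so different values of $k$ involve different coins. The probability that the event fails for all $k$ of a given colour is thus at most $(1-2^{-p^2})^M$.

This failure event depends on the line only through $(i,j)$ and the lists of slabs containing each $x_k$. If $\eta=\lambda_i-3k\lambda_j$ and $\zeta$ is affine, then

$$\zeta(x_k)=\frac{\zeta(a)\eta(b)-\zeta(b)\eta(a)}{\eta(b)-\eta(a)}.$$

The lists are therefore determined by the signs of $O(M^2)$ polynomials of degree at most two in $(a,b)$. These are linear in a fixed number of monomials. Counting the faces of a hyperplane arrangement shows that the number of sign vectors is bounded by a polynomial in $M$. For large $M$, the union bound gives an outcome in which each colour is a screen. ∎

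We next measure the size of families of distributions by powers of a parameter, as in Colombeau's theory [18]. A *family* $g=(g_\varepsilon)$ on an open set need only be defined near each compact subset for sufficiently small $\varepsilon>0$. Inequalities between families are understood in the same way.

**Definition 12.** Write $g=O(\varepsilon^a)$ if there is an integer $m$ such that, for every compact subset $K$,

$$|\langle g_\varepsilon,\chi\rangle|\le C_K\,\varepsilon^a\|\chi\|_{C^m}\tag{3.1}$$

for all test functions $\chi$ supported in $K$ and all $\varepsilon<\varepsilon_K$. The *order* $\operatorname{ord}g$ is the supremum of such $a$. The family is *moderate* if $\operatorname{ord}g>-\infty$. For a possibly empty list $\mathcal V=(V_1,\dots,V_N)$ of two-dimensional subspaces, put

$$\operatorname{ord}_{\mathcal V}g=\min_{v_i\in V_i}\operatorname{ord}(\partial_{v_1}\cdots\partial_{v_N}g).$$

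By multilinearity it suffices to take the $v_i$ from fixed bases. Clearly $\operatorname{ord}_{\mathcal V}g\ge\operatorname{ord}g$. For either notion, the order of a sum of two families is at least the smaller of their orders, with equality if these differ. Multiplication by $\varepsilon^a$ adds $a$ to the order.

**Lemma 13.** *Let $U\subset\Omega$ be open, and suppose that every line of direction $v\ne0$ which meets $\Omega$ also meets $U$. Then*

$$\operatorname{ord}g\ge\min\{\operatorname{ord}(g|_U),\operatorname{ord}\partial_vg\}.$$

*Proof.* Given $x\in\Omega$, choose $b$ with $x+bv\in U$. If $\chi$ is supported in a small ball about $x$, then

$$\chi=\chi(\cdot-bv)+\partial_v\int_0^b\chi(\cdot-tv)\,dt.$$

The first term is supported in $U$, and the integral is supported in a fixed compact subset of $\Omega$. A partition of unity completes the proof. ∎

**Definition 14.** A *pattern* is a function $s:\Omega\to\{0,\pm1\}$ for which $\{s=1\}$ and $\{s=-1\}$ are finite unions of open convex polytopes. A family $g$ of locally integrable functions *obeys* $s$ if $sg\ge0$. The pattern is *rigid* if $\operatorname{ord}g=\operatorname{ord}_{\mathcal V}g$ for every list $\mathcal V$ and every moderate family $g$ obeying it.

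**Proposition 15.** *For every screen in $\Omega$ there is a rigid pattern which vanishes outside its bricks.*

*Proof.* If $n=1$, the only list is the empty one, and every pattern is rigid. Let $n\ge2$ and assume the result in dimension $n-1$.

*The pattern.* For a brick $B$, choose coordinates $(y,t)\in\mathbb R^{n-1}\times\mathbb R$ in which its wall $W$ lies in $t=0$. Apply Lemma 11 to $W$, and let $U_+,U_-,E_+,E_-$ be the unions of the bricks of the four screens. By induction there are rigid patterns $s_\pm$ on $W$ which vanish outside $U_\pm$. On $B$ define

$$s(y,t)=\big(s_+(y)+1_{E_+}(y)\big)+\big(s_-(y)+1_{E_-}(y)\big)\operatorname{sgn}t.\tag{3.2}$$

Do this for every brick, and put $s=0$ elsewhere.

Let $g$ be moderate and obey $s$, and fix $\mathcal V$. We may multiply $g$ by $\varepsilon^{-b}$ for any $b<\operatorname{ord}_{\mathcal V}g$. It is therefore enough to prove $\operatorname{ord}g\ge0$ under the assumptions

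$$g=O(\varepsilon^a),\qquad\partial_{v_1}\cdots\partial_{v_N}g=O(1)\quad(v_i\in V_i).\tag{3.3}$$

Fix an $m$ which serves in (3.1) for all these estimates. Steps 1–3 establish the following statement for each brick.

**Claim.** *For every $\eta>0$ there are arbitrarily small $\gamma>0$ such that, with $\tau=\varepsilon^\gamma$, the family $G(y,t)=g(y,\tau t)$ has order at least $-\eta$ on $W\times(1,2)$.*

Take any $\alpha>0$ with $2\alpha(m+1)\le\eta$, and put $\tau_0=\varepsilon^\alpha$. We shall choose $\gamma\in(\alpha,2\alpha)$, so that $\tau\le\tau_0$ and $\tau^{-m-1}\le\varepsilon^{-\eta}$.

For a test function $\phi$ of one variable, write $\phi_b(t)=|b|^{-1}\phi(t/b)$ and $g[\phi]=\int g(\cdot,t)\phi(t)\,dt$. Let $\rho$ be smooth, positive on $(1,2)$ and zero elsewhere. Define moderate families on $W$ by

$$h^+=g[\rho_\tau],\qquad h^-=g[\rho_{-\tau}].$$

*Step 1: consequences of the signs.* Let $h=h^+\pm h^-$, with either sign. We show that

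$$\min\{\operatorname{ord}h^+,\operatorname{ord}G\}\ge\min\{\operatorname{ord}_{\mathcal V'}h,-\eta\},\tag{3.4}$$

where $\mathcal V'$ lists those $V_i$ which lie in $t=0$.

By (3.2), $h$ obeys $s_\pm$. Hence $\operatorname{ord}h=\operatorname{ord}_{\mathcal V'}h$. Also $0\le h^+\le h$ on $E_\pm$, and $G\ge0$ on $E_\pm\times(1,2)$, while $\int G\rho\,dt=h^+$. Testing $h$ against a nonnegative cutoff therefore bounds the local $L^1$ norms of $h^+$ and $G$ on these sets. So both have order at least $\operatorname{ord}h$ there.

Each $V_i$, being two-dimensional, contains a nonzero vector $u_i$ in $t=0$. By (3.3), the operator $\prod_i\partial_{u_i}$ takes both $h^+$ and $G$ to families which are $O(\tau^{-m-1})$. Every line in $\mathbb R^{n-1}$ which meets $W$ meets $E_\pm$. Applying Lemma 13 $N$ times, in $W$ and in $W\times(1,2)$, gives (3.4).

*Step 2: a Taylor expansion.* Choose an integer $J>N+m$ with $a+\alpha(J-1-N-m)\ge0$. Let $\theta$ be a test function supported in $[-1,1]$, with integral $1$ and with vanishing moments of degrees $1,\dots,J-1$. Define

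$$p_j=\frac1{j!}(\partial_t^jg)[\theta_{\tau_0}],\qquad\mu_j=\int t^j\rho\,dt>0,\qquad z^\pm=h^\pm-\sum_{j<J}(\pm\tau)^j\mu_jp_j.$$

The families $p_j$ are moderate and do not depend on $\gamma$. We show that

$$\operatorname{ord}_{\mathcal V'}z^\pm\ge-\eta.\tag{3.5}$$

We have $z^\pm=g[\Psi]$, where

$$\Psi=\rho_{\pm\tau}-\sum_{j<J}(\pm\tau)^j\mu_j\frac{(-1)^j}{j!}(\theta_{\tau_0})^{(j)}.$$

This function is supported in $|t|\le2\tau_0$, has bounded $L^1$ norm, and has vanishing moments of all degrees below $J$. Thus $\Psi=\Theta^{(J)}$, where $\Theta$ is supported in the same interval and

$$|\Theta^{(i)}|\le C\tau_0^{J-1-i}\quad(i<J),\qquad|\Theta^{(i)}|\le C\tau^{J-1-i}\quad(i\ge J).$$

Let $Q$ be a product of directional derivatives, one from each member of $\mathcal V'$. From each remaining $V_i$ choose a vector with $t$-component $1$, and let $R$ be the product of the corresponding derivatives. Then $RQg=O(1)$, and $R$ is monic as a polynomial in $\partial_t$. Division gives $\partial_t^J=AR+D$, where $A$ and $D$ have constant coefficients and degrees at most $J$ and $N$ in $\partial_t$. Hence

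$$(-1)^JQz^\pm=(ARQg)[\Theta]+(DQg)[\Theta].$$

Transfer $A$ in the first term, and $DQ$ in the second, to the test function. The estimate for the first term involves at most $J+m$ derivatives of $\Theta$, so that term is $O(\tau^{-m-1})$. The estimate for the second involves at most $N+m$, so it is $O(\varepsilon^a\tau_0^{J-1-N-m})=O(1)$. This proves (3.5).

*Step 3: parity.* Choose $\gamma\in(\alpha,2\alpha)$ so that the finite numbers among

$$\operatorname{ord}_{\mathcal V'}p_j+j\gamma,\qquad0\le j<J,$$

are distinct. Suppose that their minimum $\kappa$ is less than $-\eta$, and is attained at $j_0$. By (3.5), $\operatorname{ord}_{\mathcal V'}h^+=\kappa$. In $h=h^+-(-1)^{j_0}h^-$ the term of degree $j_0$ cancels, so $\operatorname{ord}_{\mathcal V'}h>\kappa$. Now (3.4) gives $\operatorname{ord}h^+>\kappa=\operatorname{ord}_{\mathcal V'}h^+$, which is impossible.

All the displayed numbers are therefore at least $-\eta$. So is $\operatorname{ord}_{\mathcal V'}(h^++h^-)$, and (3.4) proves the Claim.

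*Step 4: propagation from the walls.* Choose nonzero $v_i\in V_i$, and put $g_i=\partial_{v_{i+1}}\cdots\partial_{v_N}g$. Then $\operatorname{ord}g_0\ge0$ and $g_N=g$. Assuming $\operatorname{ord}g_{i-1}\ge0$, we show that $\operatorname{ord}g_i\ge0$.

Let $\eta>0$. Then $g_{i-1}=O(\varepsilon^{-\eta})$, with some integer $m'$ in (3.1). For each brick, use the Claim to choose $\gamma$ with $\gamma(m'+N+1)\le\eta$ and $G=O(\varepsilon^{-2\eta})$.

The line through any $x\in\Omega$ in direction $v_i$ crosses some wall $W$ transversally. In the coordinates of its brick we may, after rescaling $v_i$, write $v_i=(v',1)$. Let $\chi$ be supported in a sufficiently small ball about $x$. Fix a test function $\phi$ on $(1,2)$ with integral $1$, and put

$$\chi_0(y)=\int\chi(y+tv',t)\,dt,\qquad\tilde\chi(y,t)=\chi_0(y-tv')\,\phi_\tau(t).$$

Then $\chi_0$ is supported in a fixed compact subset of $W$. The functions $\chi$ and $\tilde\chi$ have equal integrals on all lines of direction $v_i$. So $\chi-\tilde\chi=\partial_{v_i}\chi_1$, where, by convexity, $\chi_1$ is supported in a fixed compact subset of $\Omega$. Moreover $\|\chi_1\|_{C^{m'}}\le C\tau^{-m'-1}\|\chi\|_{C^{m'}}$. We have

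$$\langle g_i,\chi\rangle=\langle g_i,\tilde\chi\rangle-\langle g_{i-1},\chi_1\rangle.$$

The last term is $O(\varepsilon^{-2\eta})$. In the first term on the right, transfer the derivatives to $\tilde\chi$ and substitute $\tau t$ for $t$. The result is $G$ tested against a function supported in a fixed compact subset of $W\times(1,2)$, whose $C^l$ norm is at most $C_l\tau^{-N}\|\chi\|_{C^{l+N}}$. This term is therefore $O(\varepsilon^{-3\eta})$.

There are finitely many bricks, so a fixed number of derivatives of $\chi$ suffices for all $x$. A partition of unity gives $g_i=O(\varepsilon^{-3\eta})$. Since $\eta$ was arbitrary, $\operatorname{ord}g_i\ge0$. ∎

*Proof of Theorem 9.* Lemma 11 and Proposition 15 supply a rigid pattern $s$ on $\Omega$. Let $S$ be the closure of $\{s=1\}$, and let $g$ be a network of rank $n-2$, with $N$ units, satisfying the stated inequalities. The constant family $g_\varepsilon=g$ is moderate and obeys $s$.

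The kernel of each $A_i$ contains a two-dimensional subspace $V_i$. For $v_i\in V_i$, the difference operator with step $bv_i$ annihilates the $i$th unit, so the product of these operators annihilates $g$. Dividing by $b^N$ and letting $b\to0$ gives $\partial_{v_1}\cdots\partial_{v_N}g=0$ as a distribution. Thus $\operatorname{ord}_{\mathcal V}g=\infty$. By rigidity $\operatorname{ord}g=\infty$, which for a constant family means that $g=0$ on $\Omega$. ∎

The units in (2.1) have rank $n-1$, so Theorems 2 and 9 together give the following.

**Corollary 16.** *Let $n\ge2$ and $k\ge1$. Every bounded polyhedral subset of $\mathbb R^n$ is realised by some locally integrable network of rank $k$ if and only if $k\ge n-1$.*

## 4. DISCUSSION

Gibson [4] found that two layers come close to the power of three in the plane, and that his criterion breaks down in three dimensions. Our results account for this contrast. For bounded planar regions, every exception is a limitation of the particular unit: a bounded decision region of a threshold or rectifier network of any depth is, up to measure zero, the decision region of a two-layer ELU network. From dimension three onwards the limitation belongs to the architecture.

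The dividing line is the number of directions along which a unit is constant. If every unit is constant along a two-dimensional subspace, then every hyperplane contains such a direction for each unit. The restrictions imposed by the signs can then travel within the hyperplane, as in Step 1 of Proposition 15. Theorem 2 shows that a single direction of constancy creates no obstruction.

Several questions remain. Theorem 2 gives no bound on the number of units, and it does not cover unbounded sets or prescribe the labels of boundary points. Its proof uses both the linear and the exponential part of the ELU, and we do not know exactly which activation functions realise all bounded polygonal sets. The sets of Example 8 and Theorem 9 have several faces lying in a common line or hyperplane. We have not decided whether ordinary neurones with a suitable activation can realise every polyhedron whose vertices are in general position.

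Finally, Theorem 9 shows that the proof of Corollary 7 cannot be extended to all polyhedral sets when lines are replaced by planes. It does not show that plane integrals fail to determine those sets, since a set can be determined by its projections without being additive [15, 19].
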